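# Asymptotic Distribution of Robust Nonparametric Estimators and Forecasts from Slowly Mixing Processes

Claude

*Autonomous unpublished manuscript*

We study kernel and nearest-neighbor M-estimators with estimated scale in a symmetric location-scale model with $p$ regressors, for bandwidths of order at most $T^{-1/(p+2)}$. Suppose that the joint densities of up to $m$ regressor vectors are bounded. We find the critical strong mixing exponent for asymptotic normality at a fixed regular point and, for smooth kernels, at the forecast origin $X_{T+1}$, with no observations left out. The two exponents equal $2/p$ and $1/p$ for $m=2$, and both decrease to $1/(p+1)$ as $m$ grows.

*Key words and phrases.* Robust autoregression, M-estimators, kernel weights, nearest neighbors, prediction, nonsummable mixing coefficients.

## 1. Introduction

Consider a strictly stationary sequence $(X_t,Y_t)$, $t\in\mathbb Z$, in $\mathbb R^p\times\mathbb R$, observed for $1\le t\le T$. The object of interest is the center $g(x)$ of the conditional law of $Y_t$ given $X_t=x$. In autoregression, where $X_t=(Y_{t-1},\dots,Y_{t-p})$, an estimate $g_T$ produces the forecast $g_T(X_{T+1})$ of $Y_{T+1}$.

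Write $\mathcal F_i^j$ for the σ-field of the observations with times in $[i,j]$. Dependence will be measured by the coefficients of Rosenblatt (1956),
$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_n^\infty\}.$$

For a kernel $K$ and a bounded monotone score $\psi$, put
$$\Psi_T(x,H,\sigma;d)=\sum_{t=1}^TK\Big(\frac{X_t-x}{H}\Big)\psi\Big(\frac{Y_t-d}{\sigma}\Big).\tag{1.1}$$
Given a bandwidth $H_T(x)$ and a scale estimate $s_T(x)$, the estimator $g_T(x)$ is a measurably chosen point such that $\Psi_T(x,H_T(x),s_T(x);d)$ is nonnegative for $d<g_T(x)$ and nonpositive for $d>g_T(x)$. Kernel weights use a deterministic bandwidth. Nearest-neighbor weights use the distance from $x$ to the $k$th closest $X_t$.

Robinson (1983) proved asymptotic normality of linear kernel estimators under strong mixing, and Robinson (1984) treated M-estimators with known scale. Our starting point is Boente and Fraiman (1990), who allowed an estimated scale and both kinds of weights. They assumed bounded bivariate densities and $N\sum_{j>N}\alpha(j)\to0$, which is equivalent to $\alpha(n)=o(n^{-2})$.

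Later work covers local polynomial M-estimators [Jiang and Mack (2001), Cai and Ould-Saïd (2003), Cheng and De Gooijer (2009)]. For density estimators, El Machkouri (2011) extended a theorem of Bosq, Merlevède and Peligrad (1999) to all bandwidths, under a condition of the form $\sum n\alpha(n)<\infty$. Mixing rates can be avoided if the errors have a martingale structure [Laïb and Louani (2010)], which we do not assume. For nonsummable coefficients, Deb and Mukherjee (2024) and Lovas and Tukora (2026) give risk and deviation bounds.

The limit theorems just cited concern a point fixed in advance. They do not give the law of the forecast, because $X_{T+1}$ depends on the sample and strong mixing does not allow it to be replaced by an independent copy. A usual remedy is a gap between the sample and the forecast origin. See Bosq (1998, Chapter 3), where a reversed φ-mixing condition is used, and the discussion of sample splitting in Beutner, Heinemann and Smeekes (2021).

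We strengthen the theorems of Boente and Fraiman in two ways, keeping their model and their range of bandwidths. Suppose that joint densities of up to $m$ of the $X_t$ are bounded, their assumption being the case $m=2$. Define
$$\theta_m=\frac{m}{(p+1)(m-1)-1},\qquad\theta_m^*=\frac{m-1}{(p+1)(m-1)-1},\qquad\theta_\infty=\theta_\infty^*=\frac1{p+1}.\tag{1.2}$$

First, under a mild tail condition on $K$, their limit laws hold at every regular point if $\alpha(n)=o(n^{-\theta_m})$. For $p=1$ and $m=2,3,4,\infty$ the exponents are $2,\ 1,\ 4/5,\ 1/2$.

Second, if $K$ is smooth and almost every point is regular, these laws hold at $X_{T+1}$ itself, for the estimator computed from the whole sample. This requires only $\alpha(n)=o(n^{-\theta_m^*})$.

Neither exponent can be lowered, for any $p$ or $m$. Section 2 states the results and Section 3 proves them.

## 2. Asymptotic distribution

Fix $m\in\{2,3,\dots,\infty\}$. The assumptions are as follows.

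**A1.** The score $\psi$ is odd, nondecreasing, bounded and positive on $(0,\infty)$, and $t\mapsto\psi(e^t)$ is Lipschitz.

**A2.** The conditional distribution function of $Y_t$ given $X_t=u$ is $F_0((y-g(u))/s(u))$, where $g$ and $s>0$ are Borel and $F_0$ is continuous and symmetric. For some $A>0$,
$$\chi(t,c):=\int\psi(t+cz)\,dF_0(z)=t\,(A+o(1))\quad\text{as }(t,c)\to(0,1).$$

**A3.** The law $\mu$ of $X_t$ has a density $f$. There is $C_0$ such that $(X_{t_1},\dots,X_{t_n})$ has a density bounded by $C_0^n$ for every integer $2\le n\le m$, whenever all $t_{j+1}-t_j>p$. In addition, either

(a) $(X_0,X_t)$ has a bounded density for $1\le t\le p$, or

(b) $X_t=(Y_{t-1},\dots,Y_{t-p})$.

**A4.** The kernel is bounded and nonnegative, $\int K=1$, $\int|u|K(u)\,du<\infty$, and $|u|^{p+1}K(u)\to0$ as $|u|\to\infty$.

**A5.** The numbers $h=h_T$ satisfy $k:=Th^p\to\infty$ and $hT^{1/(p+2)}\to\beta\in[0,\infty)$.

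Random bandwidths require A6, and forecasts require the stronger A7.

**A6.** $K$ is continuously differentiable and $u\cdot\nabla K(u)=O(|u|^{-p-1})$ at infinity.

**A7.** $K$ is $p+1$ times continuously differentiable, and its derivatives of orders $0,\dots,p+1$ are $O(|u|^{-p-2})$ at infinity.

A point $x$ is called *regular* if $f$ and $s$ are continuous and positive at $x$, if $|g(u)-g(x)|\le C|u-x|$ for $u$ near $x$, and if
$$g'(x,u)=\lim_{\varepsilon\downarrow0}\frac{g(x+\varepsilon u)-g(x)}{\varepsilon}$$
exists for every $u$.

The bandwidth enters the limit through the limiting value $\rho(x)$ of $H_T(x)/h$. For kernel weights, $H_T=h$ and $\rho=1$. For nearest-neighbor weights, $k$ is the number of neighbors, $h=(k/T)^{1/p}$ and $\rho(x)=(V_pf(x))^{-1/p}$, where $V_p$ is the volume of the unit ball (put $\rho=1$ where $f=0$). With $B_0=\int\psi^2dF_0$, define
$$b(x)=\rho(x)\beta^{1+p/2}\int g'(x,u)K(u)\,du,\qquad\sigma_0^2(x)=\frac{s^2(x)B_0\int K^2}{\rho(x)^pf(x)A^2}.$$
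We write $\Phi$ for the standard normal distribution function and $\to_w$ for convergence in law.

**THEOREM 1.** *Suppose that A1 to A5 hold and $\alpha(n)=o(n^{-\theta_m})$. Let $x$ be regular and let $s_T(x)\to s(x)$ in probability. Then, for kernel weights,*
$$k^{1/2}(g_T(x)-g(x))\to_wN(b(x),\sigma_0^2(x)).\tag{2.1}$$
*If A6 also holds, (2.1) is true for nearest-neighbor weights, and for any random bandwidth such that $H_T(x)/h$ tends in probability to a constant $\rho(x)>0$.*

**THEOREM 2.** *Suppose that A1 to A5 and A7 hold and $\alpha(n)=o(n^{-\theta_m^*})$. Let $\mu$-almost every point be regular, and let $s_T(X_{T+1})-s(X_{T+1})\to0$ in probability. Put*
$$\Delta_T=k^{1/2}\big(g_T(X_{T+1})-g(X_{T+1})\big).$$
*Then, for kernel and for nearest-neighbor weights, for every real $y$ and every Borel set $B$,*
$$P(\Delta_T\le y,\ X_{T+1}\in B)\to\int_B\Phi\Big(\frac{y-b(x)}{\sigma_0(x)}\Big)f(x)\,dx.\tag{2.2}$$
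*In particular, $(\Delta_T-b(X_{T+1}))/\sigma_0(X_{T+1})\to_wN(0,1)$.*

*The same holds for any random bandwidth with $H_T(X_{T+1})/h-\rho(X_{T+1})\to0$ in probability, where $\rho$ is positive, Borel and continuous $\mu$-almost everywhere.*

**THEOREM 3.** *Let $\psi$, $F_0$, $K$ and $h$ be as in A1, A2, A4 and A5, with $\beta>0$ and with $K$ bounded away from zero near the origin. Take $s_T\equiv1$ and either kernel or nearest-neighbor weights. Each of the following occurs for some stationary process that satisfies A2 and A3, case (a), with $g\equiv0$, $s\equiv1$ and $X_t$ uniform on $(0,1)^p$.*

(i) *$\alpha(n)=O(n^{-\theta_m})$, and $k^{1/2}g_T(x)$ has no normal limit at the center $x$ of the cube.*

(ii) *$\alpha(n)=O(\omega_nn^{-\theta_m^*})$, where $\omega_n\to\infty$ is any prescribed sequence, and $k^{1/2}g_T(X_{T+1})$ has no normal limit.*

**REMARK 2.1.** Hypotheses H1–H3, H5 and H9 of Boente and Fraiman (1990) imply A1, A2 with $A=\int\psi'dF_0$, and regularity of $x$. Their H6 is A3 with $m=2$, and under A4 their H10 implies A6. The laws (2.1) are those of their Theorems 1 and 2.

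Condition A4 asks for more decay than their H7. We use it to keep remote observations from contributing a bias of order $h$ or larger. On the other hand, A1 and A2 admit Huber's score, and they admit the local median when $F_0'(0)>0$. Consistency of $g_T$ is not assumed.

**REMARK 2.2.** In autoregression, A3 holds with $m=\infty$ as soon as the conditional law of $Y_t$ given its entire past has a density bounded by a constant. The mixing requirement of both theorems is then $\alpha(n)=o(n^{-1/(p+1)})$, with no Markov property. The examples in Theorem 3 are regression models, and we do not claim optimality within the subclass of autoregressions.

## 3. Proofs

Put
$$a=h^p,\qquad W(u)=(1+|u|)^{-p-1},\qquad w_t=W((X_t-x)/h).$$
By A4, $K\le CW$, and by A5, $kh^2$ is bounded. Constants $c,C$ may change from line to line. The probability space is taken to be complete, so that suprema of Borel families are measurable. With $r=1/(m-1)\in[0,1]$,
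$$\theta_m=\frac{1+r}{p+1-r},\qquad\theta_m^*=\frac1{p+1-r}.$$

We compare characteristic functions with those of an independent sample, one dyadic time scale at a time. Scales well below $1/a$ need no mixing, an observation familiar from the theory of tail array sums [Rootzén, Leadbetter and de Haan (1998)].

**LEMMA 1.** *At a regular point, $M(x):=\sup_{0<h\le1}h^{-p}Ew_0$ is finite, and $Ew_0w_t=o(a)$ for $1\le t\le p$. At any point with $M(x)<\infty$, for every integer $1\le n\le m$ and all times with $t_{j+1}-t_j>p$,*
$$Ew_{t_1}\cdots w_{t_n}\le(Ca)^n,\tag{3.1}$$
*where $C$ depends on $x$ only through a bound on $M(x)$.*

**PROOF.** The density $f$ is bounded on a ball around a regular point $x$, and $w_0\le Ch^{p+1}$ when $X_0$ is outside this ball. Hence $M(x)<\infty$. Inequality (3.1) follows from A3 because $W$ is integrable, and so does the claim on short lags in case (a).

In case (b), the $t$th coordinate of $X_t$ is $Y_0$. Thus $w_t\le1\{|Y_0-x_t|\le h^{1/2}\}+h^{1/2}$. Since $F_0$ is uniformly continuous, the conditional mean of this bound given $X_0=u$ tends to zero uniformly for $u$ near $x$. □

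For variables with values in a separable complex Hilbert space, write $[U,V]=E\langle U,V\rangle-\langle EU,EV\rangle$. We use the following inequality of Dehling and Philipp (1982). If $U$ is $\mathcal F_{-\infty}^0$-measurable and $V$ is $\mathcal F_\ell^\infty$-measurable, then
$$|[U,V]|\le C\alpha(\ell)\operatorname{ess\,sup}\|U\|\operatorname{ess\,sup}\|V\|,\tag{3.2}$$
with $C$ absolute. For simple variables this is Grothendieck's inequality for the matrix $P(A_i\cap B_j)-P(A_i)P(B_j)$, whose bilinear form is at most $4\alpha(\ell)$ on sign vectors. We use (3.2) to sum covariances over locations, in the spirit of the integrated variance bounds of Rio (2017, Chapter 1).

For $z\in h\mathbb Z^p$ let
$$N_\ell(z)=\sum_{|t|\le3\ell}W((X_t-z)/h).$$
Let $c(z,\ell)$ be the supremum of $|[U,V]|$ over all pairs as in (3.2) with
$$\|U\|,\ \|V\|\le\min\{1,hN_\ell(z)\}.$$
Let $z(x)$ be the lower corner of the lattice cube containing $x$. The ratio of $w_t$ to $W((X_t-z(x))/h)$ lies between two positive constants. Define
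$$\gamma(x,\ell)=\frac{c(z(x),\ell)}{h^2\ell a},\qquad D_T(x,\varepsilon)=\sum_{\ell\in\{1,2,4,\dots\},\ \ell a>\varepsilon}\gamma(x,\ell).$$
A regular point is a *decoupling point* if $D_T(x,\varepsilon)\to0$ for every $\varepsilon>0$. This definition and Lemmas 3 to 5 apply equally along any subsequence of values of $T$.

**LEMMA 2.** (a) *If $\alpha(n)=o(n^{-\theta_m})$, every regular point is a decoupling point.*

(b) *If $\alpha(n)=o(n^{-\theta_m^*})$, every subsequence has a further subsequence along which almost every regular point is a decoupling point.*

**PROOF.** Fix $\varepsilon>0$ and a bounded Borel set $B$ on which $M$ is bounded. For (a) take $B=\{x\}$. For (b) it suffices to show that $\int_BD_T(x,\varepsilon)\,dx\to0$, since a diagonal argument over $B$ and $\varepsilon$ then applies.

Put $\lambda=N_\ell(z(x))/(\ell a)$ and $e(\Lambda)=\sup_{x\in B}E\lambda^21\{\lambda>\Lambda\}$. We claim that for $x\in B$ and $\Lambda\ge1$,
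$$\gamma(x,\ell)\le C\min\Big\{\frac{\alpha(\ell)}{h^2\ell a},\ \ell a\big(\Lambda^2\alpha(\ell)+e(\Lambda)\big)\Big\},\tag{3.3}$$
$$\int_B\gamma(x,\ell)\,dx\le C\min\Big\{\frac{\alpha(\ell)}h,\ \ell a\big(\Lambda\alpha(\ell)+e(\Lambda)\big)\Big\}.\tag{3.4}$$

The first bound in (3.3) is (3.2). For the second, replace $U$ by $U'=U1\{\|U\|\le h\ell a\Lambda\}$ and define $V'$ likewise. This preserves measurability, and $\|U-U'\|\le h\ell a\,\lambda1\{\lambda>\Lambda\}$. Hence $[U,V]$ changes by at most $C(h\ell a)^2e(\Lambda)$. Now apply (3.2) to $U',V'$.

For (3.4), choose an admissible pair $U_z,V_z$ for each of the $O(1/a)$ lattice points $z(x)$, $x\in B$. Multiplying $U_z$ by a constant of modulus one, we can make any one of its covariances nonnegative. Since $\sum_zN_\ell(z)\le C\ell$ surely,
$$\sum_z\|U_z\|^2\le Ch\ell,\qquad\sum_z\|U_z'\|^2\le Ch^2\ell^2a\Lambda,$$
and the same holds for $V$. Applied in the direct sum of the Hilbert spaces, (3.2) gives
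$$\sum_z|[U_z,V_z]|\le Ch\ell\alpha(\ell),\qquad\sum_z|[U'_z,V'_z]|\le Ch^2\ell^2a\Lambda\alpha(\ell).$$
Each cube has volume $a$, so (3.4) follows after adding the truncation errors.

Next we bound $e(\Lambda)$. Split $N_\ell$ into $p+1$ sums according to the residue of $t$ modulo $p+1$. If $m<\infty$, expand the $m$th power of each sum and use $W\le1$ and (3.1). This gives $EN_\ell^m\le C(\ell a+(\ell a)^m)$, so
$$e(\Lambda)\le C_\varepsilon\Lambda^{2-m}\qquad\text{for }\ell a>\varepsilon.\tag{3.5}$$
If $m=\infty$, the inequality $e^w\le1+2w$ on $[0,1]$, (3.1) and convexity give $E\exp(N_\ell/(p+1))\le\exp(C\ell a)$. Therefore, for a sufficiently large constant $\Lambda_0$,
$$e(\Lambda_0)\le C(\ell a)^{-2}.\tag{3.6}$$

It remains to sum over dyadic $\ell>\varepsilon/a$. Let $\gamma_\ell$ denote $\gamma(x,\ell)$ in case (a) and its integral over $B$ in case (b). Put $\ell_*=h^{-(p+1-r)}$. The factors $o(1)$ below are uniform in $\ell>\varepsilon/a$.

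The first bounds in (3.3) and (3.4) give, respectively,
$$\gamma_\ell\le o(1)(\ell/\ell_*)^{-1-\theta_m}\qquad\text{and}\qquad\gamma_\ell\le o(1)(\ell/\ell_*)^{-\theta_m^*}.$$
Thus the sum over $\ell>\varepsilon\ell_*$ tends to zero. For $m=2$ we have $\ell_*=1/a$, and the proof is complete.

Let $2<m<\infty$. Terms with $\alpha(\ell)=0$ vanish. For the others, take $\Lambda=\alpha(\ell)^{-1/m}$ in (3.3) and $\Lambda=\alpha(\ell)^{-r}$ in (3.4). By (3.5), respectively,
$$\gamma_\ell\le C_\varepsilon\ell a\,\alpha(\ell)^{(1-r)/(1+r)}\qquad\text{and}\qquad\gamma_\ell\le C_\varepsilon\ell a\,\alpha(\ell)^{1-r}.\tag{3.7}$$
In both cases the bound is $o(1)(\ell/\ell_*)^{p/(p+1-r)}$, whose sum over $\ell\le\varepsilon\ell_*$ tends to zero.

For $m=\infty$, (3.6) gives
$$\gamma_\ell\le o(1)(\ell/\ell_*)^{p/(p+1)}+C/(\ell a).$$
For any fixed $R$, the sum over $R/a<\ell\le\varepsilon\ell_*$ is therefore at most $o(1)+C/R$. The boundedly many terms with $\varepsilon<\ell a\le R$ tend to zero by (3.7) with $m=3$. Let $R\to\infty$. □

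**LEMMA 3.** *Let $x$ be a decoupling point, and let $n=n_T\le T$ satisfy $na\to\infty$. Let $\xi_t=\phi_T(X_t,Y_t)$ take values in a separable real Hilbert space, with $\|\xi_t\|\le Cw_t$. Put $S=(na)^{-1/2}\sum_{t=1}^n(\xi_t-E\xi_t)$.*

(a) *$\|S\|$ is bounded in probability.*

(b) *If $\xi_t$ is real and $E\xi_0^2/a\to\sigma^2$, then $S\to_wN(0,\sigma^2)$.*

**PROOF.** Suppose first that the space has finite dimension. Fix $\tau>0$, and let $G$ be a random vector, independent of the process, with $E\langle G,v\rangle^2\le\tau^2|v|^2$ for all $v$. Put $\zeta_t=\exp(i\langle G,\xi_t\rangle/\sqrt{na})$ for $1\le t\le n$, and $\zeta_t=1$ for $t>n$.

Below, $E$ and $\operatorname{Cov}(U,V)=EUV-EU\,EV$ are taken with $G$ fixed, while $E_G$ and $\|\cdot\|_G$ are the mean and the $L^2$ norm over $G$. We show that
$$E_G\Big|E\prod_t\zeta_t-\prod_tE\zeta_t\Big|\to0,\tag{3.8}$$
uniformly in $G$ and in the dimension. For every set $I$ of times,
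$$\Big\|\prod_{t\in I}\zeta_t-1\Big\|_G\le\min\Big\{2,\ C(na)^{-1/2}\sum_{t\in I}w_t\Big\}.\tag{3.9}$$

Each integer $1\le q<n$ is the midpoint of exactly one dyadic interval $(q-2^\nu,q+2^\nu]$, where $2^\nu$ is the largest power of two dividing $q$. By repeated bisection and $|\zeta_t|=1$, the modulus in (3.8) is at most
$$\sum_{q<n}\Big|\operatorname{Cov}\Big(\prod_{q-2^\nu<t\le q}\zeta_t,\ \prod_{q<t\le q+2^\nu}\zeta_t\Big)\Big|.$$
Fix $q$. Put $P_{-1}=Q_{-1}=0$ and, for $0\le j\le\nu$,
$$P_j=\prod_{q-2^\nu<t\le q}\zeta_t-\prod_{q-2^\nu<t\le q-2^j}\zeta_t,\qquad Q_j=\prod_{q<t\le q+2^\nu}\zeta_t-\prod_{q+2^j<t\le q+2^\nu}\zeta_t.$$
The covariance attached to $q$ equals
$$\operatorname{Cov}(P_\nu,Q_\nu)=\sum_{j=0}^\nu\big\{\operatorname{Cov}(P_j-P_{j-1},Q_j)+\operatorname{Cov}(P_{j-1},Q_j-Q_{j-1})\big\}.$$
In a term of level $j$, each argument has modulus $|\prod_I\zeta_t-1|$, with $I\subset(q-2^j,q]$ for the first argument and $I\subset(q,q+2^j]$ for the second. Level $j$ occurs for at most $n2^{-j}$ values of $q$. Write $\ell=2^{j-1}$.

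If $\ell a\le\varepsilon$, use the Cauchy–Schwarz inequality in $G$, (3.9) and Lemma 1. At most $p^2$ pairs of times on opposite sides of $q$ have lag at most $p$, so
$$E_G|\operatorname{Cov}|\le C(na)^{-1}(4^ja^2+o(a)).$$
These levels contribute at most $C\varepsilon+o(1)$ in total.

If $\ell a>\varepsilon$, then $j\ge1$ for large $T$. The variable $P_j-P_{j-1}$ depends only on times up to $q-\ell$, and $Q_j-Q_{j-1}$ only on times after $q+\ell$. So the two arguments of each covariance are separated by at least $\ell$.

Regard the arguments as elements of the $L^2$ space of $G$. Absorb the phase of the covariance, a function of $G$ alone, into the first, and conjugate the second. After a time shift, (3.9) and $nah^2\le C$ bound both norms by
$$C(nah^2)^{-1/2}\min\{1,hN_\ell(z(x))\}.$$
Hence $E_G|\operatorname{Cov}|\le Cc(z(x),\ell)/(nah^2)$, and these levels contribute at most $CD_T(x,\varepsilon)$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves (3.8).

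Let $\tilde S$ be formed like $S$ from independent copies of $\xi_0$. Centering multiplies both terms in (3.8) by the same factor of modulus one. Taking $G$ constant, we deduce (b) from Lindeberg's theorem for $\tilde S$.

For (a), take $G$ centered normal with covariance $\tau^2$ times the identity. Since $E\|\tilde S\|^2\le C$,
$$Ee^{-\tau^2\|S\|^2/2}\ge Ee^{-\tau^2\|\tilde S\|^2/2}-o(1)\ge1-C\tau^2-o(1).$$
The bound is uniform in the dimension, so it extends to the general case by projection. It follows that $\limsup P(\|S\|>1/\tau)\le C\tau^2$. □

**LEMMA 4.** *Let $x$ be a decoupling point, fix $y$, and put*
$$R_T(u,\varrho,\sigma)=k^{-1/2}\Psi_T\big(x+hu,\varrho h,\sigma;\ g(x)+yk^{-1/2}\big).$$
*Then $R_T(0,\rho(x),s(x))\to_wZ_x(y)$, a normal variable with mean $\rho(x)^pf(x)A(b(x)-y)/s(x)$ and variance $\rho(x)^pf(x)B_0\int K^2$.*

*Under A7, for every deterministic $\eta_T\to0$,*
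$$\sup|R_T(u,\varrho,\sigma)-R_T(0,\rho(x),s(x))|\to0\quad\text{in probability},\tag{3.10}$$
*the supremum being over $|u|,\ |\varrho-\rho(x)|,\ |\sigma-s(x)|\le\eta_T$. If $u$ is held at $0$, A6 suffices. If $\varrho$ is also held at $\rho(x)$, A4 suffices.*

**PROOF.** We begin with the mean. Let $(u_T,\varrho_T,\sigma_T)\to(0,\rho(x),s(x))$ be deterministic, and let $\delta>0$ be small. By A4, the event $|X_0-x|>\delta$ contributes $k^{-1/2}T\,o(h^{p+1})=o(1)$ to $ER_T(u_T,\varrho_T,\sigma_T)$. The remaining part is
$$\int_{|v|\le\delta/h}K\Big(\frac{v-u_T}{\varrho_T}\Big)f(x+hv)\,k^{1/2}\chi\Big(\frac{g(x+hv)-g(x)-yk^{-1/2}}{\sigma_T},\frac{s(x+hv)}{\sigma_T}\Big)dv.$$
The kernel factor converges to $K(v/\rho(x))$ in $L^1((1+|v|)dv)$. By A2 and regularity, the product of the other factors is bounded by $C(1+|v|)$ and converges pointwise to
$$f(x)A\big(\beta^{1+p/2}g'(x,v)-y\big)/s(x).$$
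So the mean has the stated limit. Since the sequence was arbitrary, the convergence is uniform over the set in (3.10).

The function $\int\psi^2(t+cz)\,dF_0(z)$ tends to $B_0$ as $(t,c)\to(0,1)$, because $\psi$ is continuous off the origin and $F_0$ has no atoms. Dominated convergence and Lemma 3(b) now give the first assertion.

For (3.10), take a compact box with $(0,\rho(x),s(x))$ in its interior and with $\varrho,\sigma>0$. Let $\mathcal H$ be the Hilbert tensor product of the Sobolev spaces $H^1$ on the edges of those variables that are allowed to vary. Its norm involves the mixed derivatives of order at most one in each variable. Point evaluations in $H^1$ are bounded and Hölder continuous of order $1/2$, so
$$|\phi(\tau)-\phi(\tau')|\le C\|\phi\|_{\mathcal H}|\tau-\tau'|^{1/2},\qquad\phi\in\mathcal H.$$

By A1, $\sigma\mapsto\psi(z/\sigma)$ is bounded and Lipschitz, uniformly in $z$. Under the relevant kernel assumption, the $t$th summand of $k^{1/2}R_T$ therefore has $\mathcal H$-norm at most $Cw_t$. Lemma 3(a) gives $\|R_T-ER_T\|_{\mathcal H}=O_P(1)$, and (3.10) follows. □

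**PROOF OF THEOREM 1.** By Lemma 2(a), $x$ is a decoupling point. For fixed $c>0$, Lemma 3(a) gives
$$k^{-1}\#\{t\le T:|X_t-x|\le ch\}\to V_pf(x)c^p\quad\text{in probability}.\tag{3.11}$$
Hence $H_T(x)/h\to\rho(x)$ in probability for nearest-neighbor weights too.

In all cases Lemma 4 shows that $\hat R=R_T(0,H_T(x)/h,s_T(x))\to_wZ_x(y)$. By the definition of $g_T$,
$$\{\hat R<0\}\subset\{k^{1/2}(g_T(x)-g(x))\le y\},\qquad\{k^{1/2}(g_T(x)-g(x))<y\}\subset\{\hat R\le0\}.$$
Since $P(Z_x(y)\le0)=\Phi((y-b(x))/\sigma_0(x))$ is continuous in $y$, (2.1) follows. □

The next lemma passes from fixed points to the forecast origin. Stationarity lets us average over many consecutive origins. Their empirical distribution is close to $\mu$ even on cells smaller than the bandwidth, so no independence between the origin and the sample is needed.

**LEMMA 5.** *Suppose that $\mu$-almost every point is a decoupling point, and let $B$ be compact. For $x\in B$ let $\Gamma_T(x)$ be a symmetric function of the $T$ observations. Assume that replacing one observation $(u,y)$ by $(u',y')$ changes $\Gamma_T(x)$ by at most*
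$$Ck^{-1/2}\{W((u-x)/h)+W((u'-x)/h)\}.$$
*Let $\varepsilon>0$, and let $\pi$ be a measurable function such that, for $\mu$-almost every $x\in B$,*
$$\limsup_TP\Big(\sup_{x'\in B,\ |x'-x|\le h/\log k}\Gamma_T(x')\ge-\varepsilon\Big)\le\pi(x).$$
*Then*
$$\limsup_TP\big(X_{T+1}\in B,\ \Gamma_T(X_{T+1})\ge0\big)\le\int_B\pi\,d\mu.$$

**PROOF.** Let $L=\lceil k^{1/4}/a\rceil$, and let $\hat\mu$ be the empirical law of $X_{T+1},\dots,X_{T+L}$. Partition $\mathbb R^p$ into cubes $Q$ of diameter $h/\log k$, and let $Q_x$ be the one containing $x$.

At a decoupling point, stationarity and Lemma 3(a) with $n=L$ give $L(\hat\mu(Q_x)-\mu(Q_x))=O_P(k^{1/8})$. On the other hand, $L\mu(Q_x)\ge ck^{1/4}(\log k)^{-p}$. So $\hat\mu(Q_x)/\mu(Q_x)\to1$ in probability. As in Scheffé's lemma,
$$E\sum_Q|\hat\mu(Q)-\mu(Q)|=2\int E\Big(1-\frac{\hat\mu(Q_x)}{\mu(Q_x)}\Big)_+d\mu(x)\to0.\tag{3.12}$$

For $1\le l\le L$, let $\Gamma_T^{(l)}$ be computed from the observations at times $l,\dots,T+l-1$. By stationarity, the probability to be bounded equals $P(X_{T+l}\in B,\ \Gamma_T^{(l)}(X_{T+l})\ge0)$ for every $l$.

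The shifted sample arises from the original one by fewer than $L$ replacements. By A3, if $T+l-t>p$ then
$$E\big[W((X_t-X_{T+l})/h);\ X_{T+l}\in B\big]\le Ca.$$
Therefore, uniformly in $l\le L$,
$$E\big[|\Gamma_T^{(l)}(X_{T+l})-\Gamma_T(X_{T+l})|;\ X_{T+l}\in B\big]\le Ck^{-1/2}(La+p)\to0.$$

Let $A_Q=\{\sup_{Q\cap B}\Gamma_T\ge-\varepsilon\}$. Averaging over $l$ and then using (3.12), we bound the probability by
$$E\sum_Q\hat\mu(Q)1_{A_Q}+o(1)=\int P(A_{Q_x})\,d\mu(x)+o(1).$$
For $x\notin B$ the integrand is eventually zero. The reverse Fatou lemma completes the proof. □

**PROOF OF THEOREM 2.** It suffices to prove (2.2) along a further subsequence of any given subsequence. By Lemma 2(b), we may therefore assume that $\mu$-almost every point is a decoupling point. By inner approximation, we may assume that $B$ is compact and that $\rho$ and $s$ are bounded above and away from zero on $B$.

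We first check the bandwidth condition for nearest neighbors. For $0<\delta<1$, apply Lemma 5 to
$$\Gamma_T(x')=k^{-1}\#\{t\le T:|X_t-x'|\le(1-\delta)\rho(x')h\}-1.$$
For large $T$ and $|x'-x|\le h/\log k$, the ball in this formula lies inside the ball with center $x$ and radius $(1-\delta/2)\rho(x)h$. By (3.11), we can take $\pi=0$ when $\varepsilon$ is small. Hence
$$P\big(X_{T+1}\in B,\ H_T(X_{T+1})\le(1-\delta)\rho(X_{T+1})h\big)\to0.$$
Reversing the sign of $\Gamma_T$ and using $1+\delta$ gives the upper bound. Since $\mu(B)$ can be arbitrarily close to one, $H_T(X_{T+1})/h-\rho(X_{T+1})\to0$ in probability.

In all cases we can now choose a deterministic $\eta_T\to0$ such that, with probability tending to one,
$$|H_T(X_{T+1})/h-\rho(X_{T+1})|\le\eta_T,\qquad|s_T(X_{T+1})-s(X_{T+1})|\le\eta_T.\tag{3.13}$$
Define
$$\Gamma_T(x')=\sup_{|\varrho-\rho(x')|\le\eta_T,\ |\sigma-s(x')|\le\eta_T}k^{-1/2}\Psi_T\big(x',\varrho h,\sigma;\ g(x')+yk^{-1/2}\big).$$
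This has the replacement property of Lemma 5. When (3.13) holds and $X_{T+1}\in B$, the inequality $\Delta_T>y$ implies $\Gamma_T(X_{T+1})\ge0$.

Let $x$ be a decoupling point at which $\rho$ is continuous. For large $T$ and all $|x'-x|\le h/\log k$,
$$g(x')+yk^{-1/2}\ge g(x)+(y-\varepsilon)k^{-1/2}.$$
Also $(x'-x)/h\to0$, $\rho(x')\to\rho(x)$ and $s(x')\to s(x)$, uniformly over these $x'$. Since $\Psi_T$ is nonincreasing in its last argument, Lemma 4 allows the choice $\pi(x)=P(Z_x(y-\varepsilon)\ge-\varepsilon)$. Applying Lemma 5 and letting $\varepsilon\to0$, we get
$$\limsup P(\Delta_T>y,\ X_{T+1}\in B)\le\int_B\Big\{1-\Phi\Big(\frac{y-b}{\sigma_0}\Big)\Big\}d\mu.$$
The same argument for $-\Psi_T$ gives
$$\limsup P(\Delta_T<y,\ X_{T+1}\in B)\le\int_B\Phi\Big(\frac{y-b}{\sigma_0}\Big)d\mu.$$
The right sides are continuous in $y$ and add up to $\mu(B)$, which proves (2.2). The standardized form follows by approximating the function $b+y\sigma_0$ from above and below by countably valued Borel functions. □

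For Theorem 3 we use rare long runs, a classical source of counterexamples under mixing [see Doukhan, Massart and Rio (1994)]. During a run, the regressors stay in a slab and the errors share one sign.

Let $J_i\subset(0,1)$, $i\ge1$, be intervals of lengths $\ell_i$. Let $0<\delta_i\le\ell_i$ with $\delta_i\to0$, and suppose that $L_i=\ell_i\delta_i^{-p-1}$ is an integer. Put
$$\pi_i=\delta_i^{p+2},\qquad q_i=\pi_iL_i=\delta_i\ell_i,\qquad\phi_i=\ell_i^{-1}1_{J_i}.$$
We require
$$\sum_i\delta_i1_{J_i}\le2^{-10},\qquad\sum_i\delta_i\ell_i^{1-m}1_{J_i}\le1.\tag{3.14}$$
For $m=\infty$, the second requirement is replaced by $J_i=(0,1)$ for all $i$. Integrating the first gives $\sum q_i\le2^{-10}$.

Take i.i.d. marks $M_\tau$, $\tau\in\mathbb Z$, equal to $i$ with probability $\pi_i$ and to $0$ otherwise. A mark $M_\tau=i\ge1$ starts a *run* of type $i$, which covers the times $\tau,\dots,\tau+L_i-1$. A time covered by exactly one run is *governed* by that run. All other times are *free*.

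Let $q_i'\le q_i$ be the probability that a given time is governed by a run of type $i$, and put
$$\phi_0=\frac{1-\sum q_i'\phi_i}{1-\sum q_i'}.$$
By (3.14), this is a density on $(0,1)$ with values in $[1/2,2]$. Given the marks, let the $X_t$ be independent with independent coordinates. The first coordinate has density $\phi_i$ if $t$ is governed by a run of type $i$, and density $\phi_0$ if $t$ is free. The other coordinates are uniform on $(0,1)$.

Finally, take i.i.d. variables $e_t$ with law $F_0$, and a fair random sign for each run and for each free time, all independent. Let $Y_t$ be $|e_t|$ times the sign of the governing run, or times its own sign if $t$ is free.

**LEMMA 6.** *This process is stationary, $X_t$ is uniform on $(0,1)^p$, A2 holds with $g\equiv0$ and $s\equiv1$, and A3 holds in case (a). Moreover,*
$$\alpha(n)\le2\sum_{L_i>n}q_i.\tag{3.15}$$
*For the estimators of Theorem 3 there is $c>0$ such that the following holds for all large $\kappa$. Let $x\in(0,1)^p$, let $i\to\infty$ through indices with $\operatorname{dist}(x_1,J_i)\le\delta_i$, and let $T=\lfloor(\beta/(\kappa\delta_i))^{p+2}\rfloor$. Then*
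$$\liminf P\big(k^{1/2}g_T(x)\ge c\kappa^p,\ T+1\text{ is free}\big)\ge c\kappa^{-p-2}.\tag{3.16}$$

**PROOF.** Stationarity is clear, and the choice of $\phi_0$ makes $X_t$ uniform. Given all marks and regressors, each $Y_t$ has law $F_0$.

For $m=\infty$ the $X_t$ are i.i.d. For finite $m$, the conditional density of $X_t$ given the marks is at most
$$2+\sum_\tau\sum_i1\{M_\tau=i,\ \tau\le t<\tau+L_i\}\phi_i(u_1).\tag{3.17}$$
Multiply at most $m$ of these bounds, expand, and group the factors having the same $\tau$. Different values of $\tau$ give independent factors. After summation over $\tau$, a group of size $n\le m$ has mean at most $\sup\sum_iq_i\ell_i^{-n}1_{J_i}\le1$. This proves A3.

Ignoring the runs started at times $\tau\le0$ produces a future that is independent of $\mathcal F_{-\infty}^0$. It agrees with the true process from time $n$ on, unless one of those runs covers $n$. That event has probability at most $\sum_i\pi_i(L_i-n)_+$, which gives (3.15).

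We turn to (3.16). Constants below do not depend on $\kappa$ or $x$, and all statements hold for large $i$. We have
$$h\sim\kappa\delta_i,\qquad k^{1/2}\asymp1/h,\qquad T\pi_i\to(\beta/\kappa)^{p+2}<\tfrac12,\qquad L_i/(T\ell_i)\to0.$$
For $1\le\tau\le T/2$, let $\Omega_\tau$ be the event that $\tau$ is the only time in $[1,T]$ with mark $i$. These events are disjoint, and $P(\Omega_\tau)\ge\pi_i/2$. The measure $P_\tau=P(\cdot\mid\Omega_\tau)$ is at most $2P(\cdot\mid M_\tau=i)$. So (3.17) gives, for every $\varphi\ge0$,
$$E_\tau\sum_{t\le T}\varphi(X_t)\le2(3T+L_i/\ell_i)\int\varphi\le8T\int\varphi.\tag{3.18}$$

Under $P_\tau$, a given time is covered by a run not started at $\tau$ with probability at most $2^{-9}$. By Markov's inequality, the following hold together with probability at least $0.99$:

- the run started at $\tau$ governs at least $L_i/2$ times, all in $[1,T]$;
- at least $T/4$ times in $[1,T]$ are free;
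- the time $T+1$ is free.

Outside a further event of probability at most $0.1$, the nearest-neighbor radius lies in $[c_1h,C_1h]$. The lower bound follows from (3.18) and Markov's inequality, and the upper bound from Chebyshev's inequality applied to the free times. For either kind of weights, the values $K_t=K((X_t-x)/H_T(x))$ then satisfy
$$c_2\,1\{|X_t-x|\le c_2h\}\le K_t\le Cw_t.\tag{3.19}$$

For large $\kappa$, the interval $[x_1-c_2h/\sqrt p,\ x_1+c_2h/\sqrt p]$ meets $J_i$ in length at least $\delta_i$. A time governed by the run at $\tau$ thus has $|X_t-x|\le c_2h$ with conditional probability at least $ch^{p-1}\delta_i/\ell_i$. Now
$$L_ih^{p-1}\delta_i/\ell_i\asymp\kappa^pk^{1/2}\to\infty.$$
Apply Chebyshev's inequality, given the marks, to the independent variables $1\{|X_t-x|\le c_2h\}\psi(|e_t|)$. We obtain an event $\Omega^*$ with $P_\tau(\Omega^*)\ge1/2$, not involving the signs, on which $T+1$ is free, (3.19) holds and
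$$\Sigma:=\sum_{t\text{ governed by the run at }\tau}K_t\psi(|e_t|)\ge c_3\kappa^pk^{1/2}.$$

Write $\Psi(d)=\sum_tK_t\psi(Y_t-d)$. Given everything except the signs, $\Psi(0)$ is $\pm\Sigma$ plus an independent symmetric variable. Consequently,
$$P_\tau\big(\Omega^*,\ \Psi(0)\ge c_3\kappa^pk^{1/2}\big)\ge1/8.$$
On $\Omega^*$, for $d>0$,
$$\Psi(0)-\Psi(d)\le C\sum_tw_t\{\psi(Y_t)-\psi(Y_t-d)\}.$$
The right side is nonnegative. By A2 and (3.18), its $P_\tau$-mean is at most $Ckd$ for small $d$. Take $d=c_4\kappa^pk^{-1/2}$ with $c_4$ small. Markov's inequality then gives $P_\tau(\Omega^*,\ \Psi(d)>0)\ge1/16$, and on this event $g_T(x)\ge d$. Summing over $\tau\le T/2$ proves (3.16). □

**PROOF OF THEOREM 3.** No normal law gives mass at least $c\kappa^{-p-2}$ to $[c\kappa^p,\infty)$ for all large $\kappa$. By the portmanteau theorem, (3.16) therefore excludes a normal limit at any $x$ with $\operatorname{dist}(x_1,J_i)\le\delta_i$ for infinitely many $i$.

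Suppose next that, for infinitely many values $\delta$, the intervals with $\delta_i=\delta$ cover $(0,1)$. Then (3.16) holds along the same sample sizes for all $x$. Given the marks and the first $T$ observations, $X_{T+1}$ has density at least $1/2$ on the cube whenever $T+1$ is free. By Fatou's lemma,
$$\liminf P\big(k^{1/2}g_T(X_{T+1})\ge c\kappa^p\big)\ge c\kappa^{-p-2}/2$$
along these sample sizes, which excludes a normal limit for the forecast. It remains to choose the intervals.

For $m=\infty$, take $J_i=(0,1)$ and $\delta_i=2^{-10-i}$. Then $q_i=L_i^{-1/(p+1)}$, and (3.15) gives $\alpha(n)=O(n^{-1/(p+1)})$. This proves both (i) and (ii).

For finite $m$ and part (i), take
$$\ell_i=2^{-\nu_i},\qquad\delta_i=\ell_i^{m-1},\qquad J_i=[\tfrac12+\delta_i,\ \tfrac12+\delta_i+\ell_i),$$
where the integers $\nu_i\ge11$ increase so fast that $2\ell_{i+1}\le\delta_i$. The intervals are disjoint, so (3.14) holds. Since $q_i=L_i^{-\theta_m}$ and $L_i$ grows at least geometrically, $\alpha(n)=O(n^{-\theta_m})$.

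For finite $m$ and part (ii), choose increasing integers $\nu_j\ge j+10$. At stage $j$, partition $(0,1)$ into intervals of length $2^{j-\nu_j}$, and give each of them the value $\delta^{(j)}=2^{-(m-1)\nu_j}$. The two sums in (3.14) are $\sum_j\delta^{(j)}\le2^{-10}$ and $\sum_j2^{-j(m-1)}\le1$.

The runs of stage $j$ have length $L^{(j)}=2^j(\delta^{(j)})^{-(p+1-r)}$, and their values $q_i$ add up to $\delta^{(j)}$. Since $\theta_m^*\le1$, (3.15) gives
$$\alpha(n)\le4\delta^{(j)}\le2^{j+2}n^{-\theta_m^*}\qquad\text{for }L^{(j-1)}\le n<L^{(j)}.$$
Let $\nu_j$ grow so fast that $\omega_n\ge2^j$ for all $n\ge L^{(j-1)}$ and $j\ge2$. Then $\alpha(n)=O(\omega_nn^{-\theta_m^*})$. □
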